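# Information Structures under which LQG Games with Perfect Recall Have a Generically Unique Pure Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon nonzero-sum games with linear observations, Gaussian noise, strictly convex quadratic costs, perfect recall and pure strategies. We determine the information structures under which, for every choice of action spaces and almost every cost, there is exactly one Nash equilibrium outcome. They are characterized by three linear-algebraic conditions: the actions of others are observed only through noise, information is nested along every line of influence, and a graph built from iterated conditional expectations is acyclic. Under these conditions the equilibrium is generically unique among all Borel strategies, is linear, and is computed from a sequence of linear equations. No common information is needed. If a condition fails, then for suitable action spaces an open set of costs has several equilibria. If the first condition holds and another fails, then with suitable action spaces on five copies of the structure, no linear equilibrium with nondegenerate signals is expressible by radicals in the coefficients of a general quadratic cost. We apply the results to delayed sharing, to networks, and to the selection of common information based Markov perfect equilibria by trembles.

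## 1. Introduction

A few information structures make a linear-quadratic-Gaussian (LQG) game solvable by linear algebra. Under suitable restrictions on the costs, these include static information [3], one-step delayed sharing of observations [4], and structures with strategy-independent common beliefs [1]. Other structures have led to nonlinear fixed-point equations that couple estimation and control.

Gupta, Nayyar, Langbort and Başar [1] name the identification of tractable classes as a main goal of the area. Their own example shows that strategy independence does not mark the boundary. When actions are shared, the example has strategy-independent beliefs and a continuum of Nash equilibria. When actions are hidden, the beliefs depend on the strategies, yet the equilibrium is unique. This paper finds the boundary for pure strategies, perfect recall and general strictly convex quadratic costs.

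### 1.1. Previous Work

For teams, Ho and Chu [6] proved that partial nestedness yields a unique, linear optimum, and Witsenhausen [7] showed that linearity can fail without it. Lamperski and Lessard [8] solved the team problem on networks with delays. The Ho–Chu argument reduces the dynamic problem to a static one. This reduction does not preserve the equilibria of nonzero-sum games [9, 10].

For games, Başar [3, 4] proved uniqueness under spectral conditions on the costs. He also showed that noise removes informational nonuniqueness under perfect state observation [5]. Genericity results for static quadratic games appear in [11, 12]. The common information method of [1, 2] computes a subclass of the Nash equilibria. Games with signaling are reduced to fixed-point problems in [13, 14, 15, 16]. We know of no earlier necessary and sufficient condition on the information structure.

We borrow several ideas. The static reduction is from [6], and higher-order expectations are treated as products of operators as in [17]. Koller and Milch [18] order equilibrium computations by a graph of decisions, although their graph differs from ours. Solving the equilibrium conditions for the payoffs is the device behind the structure theorem of [19].

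### 1.2. Contributions of this Paper

Within the class just described, Theorem 3.1 shows that exactly three things obstruct generic uniqueness. Two are familiar: threats based on exactly observed actions, and signaling. The third occurs even in partially nested structures. It is a feedback loop that passes through forecasts of other controllers' forecasts.

When all three are absent, Theorem 3.2 computes the equilibrium for almost every cost. When actions are observed through noise and one of the other two obstructions is present, Theorem 3.4 rules out rational formulas for linear equilibria with nondegenerate signals, given sufficiently rich action spaces. On five copies of the structure it also rules out formulas in radicals.

### 1.3. Notation

We write $A^\top$ for the transpose, $A^+$ for the pseudoinverse, and $x\cdot y=x^\top y$. "Almost every" refers to Lebesgue measure. Open sets are understood to be nonempty.

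### 1.4. Outline of the Paper

Section 2 gives the model and the three conditions, and Section 3 states the main results. Section 4 applies them to state-space models. Section 5 illustrates the third obstruction. Section 6 discusses the scope of the results, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

There are $N$ controllers and $n$ decision nodes, numbered in the order of play. Node $a$ belongs to controller $o(a)$ and chooses $u_a\in\mathbb R^{m_a}$, where $m_a\ge1$. The primitive random variables form a vector $\xi\sim\mathcal N(0,I_d)$. Node $b$ observes

$$y_b=C_b\xi+\sum_{a<b}D_{ba}B_au_a. \tag{2.1}$$

We put $D_{ba}=0$ for $a\ge b$. Every finite-horizon linear model with zero-mean Gaussian noise takes this form once the state is eliminated.

### 2.1. Information Structures of the Controllers

The *information structure* is $\mathcal I=(o,C,D)$. The dimensions $m_a$ and the matrices $B_a$ form the *actuation*. Action coordinates in the kernel of $B_a$ affect the costs but no observation.

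We assume *perfect recall* throughout: if $a<b$ have the same owner, there is a matrix $T$ with $C_a=TC_b$ and $D_{ac}=TD_{bc}$ for all $c$.

A controller can therefore recompute its past actions and subtract their contribution from (2.1). This is a bijection of its pure strategies that preserves outcomes against all strategies of the others. We accordingly normalize

$$D_{ba}=0\quad\text{whenever }o(a)=o(b). \tag{2.2}$$

Let $V_b=\operatorname{range}C_b^\top\subset\mathbb R^d$, and let $P_b$ be the orthogonal projection onto $V_b$.

### 2.2. Admissible Strategies and Costs

A strategy profile consists of Borel control laws $u_b=\gamma_b(y_b)$. Its *outcome* is the stacked random vector $u$, up to almost sure equality. We write $u=\sum_aE_au_a$, where $E_a$ is the coordinate embedding. Controller $i$ minimizes

$$J^i=\mathbb E\big[u^\top R^iu+2u^\top S^i\xi\big].$$

Let $\Theta$ be the vector space of all $\theta=(R^i,S^i)_{i\le N}$ with $R^i$ symmetric. Let $\Theta_+$ be the open cone on which every $R^i\succ0$. The point with all $R^i=I$ and $S^i=0$ is denoted by $\theta_0$.

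For $\theta\in\Theta_+$, the costs are finite if $u\in L^2$ and equal $+\infty$ otherwise. A *Nash equilibrium* is a profile with finite costs at which no controller gains by changing its control laws.

Consider an affine profile. Adding $\delta_a$ to the output of the control law at each node $a$ changes the action vector by $G\delta$. Here $G$ is block lower triangular with identity diagonal blocks, and is polynomial in the gains. We call $g_a=GE_a$ the *response* to node $a$.

**Lemma 2.1.** *For $\theta\in\Theta_+$, an affine profile is a Nash equilibrium if and only if*

$$\mathbb E\big[g_a^\top(R^{o(a)}u+S^{o(a)}\xi)\mid y_a\big]=0\quad\text{for every }a. \tag{2.3}$$

*Proof.* See Appendix A. ∎

### 2.3. Three Conditions on the Information Structure

The conditions refer to the normalization (2.2).

**Condition 1 (Noisy monitoring).** $\operatorname{range}D_{ba}\subset\operatorname{range}C_b$ for all $a,b$.

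This says that no node observes a nontrivial combination of other controllers' inputs without noise. Under Condition 1, put $h_{ba}=C_b^+D_{ba}$ and $H_{ba}=h_{ba}B_a$. Observing $y_b$ is equivalent to observing

$$z_b=C_b^+y_b=P_b\xi+\sum_aH_{ba}u_a\in V_b,$$

and we regard control laws as functions of $z_b$. If $a<b$ have the same owner, perfect recall gives

$$V_a\subset V_b,\qquad h_{ac}=P_ah_{bc}\quad\text{for all }c. \tag{2.4}$$

**Condition 2 (Nestedness).** If $D_{ba}\ne0$, then $V_a\subset V_b$.

To node $b$, a deviation at $a$ looks like a shift of the noise in the range of $h_{ba}$. Node $b$ then revises its forecasts of other nodes' forecasts. Let $\mathcal M_a$ be the span of all vectors

$$P_{c_1}\cdots P_{c_s}h_{c_sa}e,\qquad s\ge1, \tag{2.5}$$

with arbitrary nodes $c_1,\dots,c_s$ and vectors $e$. This is the smallest subspace that contains the ranges of all $h_{ba}$ and is invariant under every $P_c$. The *forecast graph* has an arrow $a\to c$ whenever $P_c\mathcal M_a\neq\{0\}$.

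**Condition 3 (Acyclicity).** The forecast graph has no directed cycle. A loop $a\to a$ counts as a cycle.

The span of the vectors (2.5) of length at most $s$ grows strictly with $s$ until it stabilizes. Lengths $s\le d$ therefore suffice, and the three conditions can be checked with polynomially many arithmetic operations.

**Lemma 2.2.** *Assume Condition 1. Condition 3 holds if and only if there are an orthogonal decomposition $\mathbb R^d=W_1\oplus\dots\oplus W_\rho$ into subspaces invariant under every $P_c$, and ranks $\tau(a)\in\{1,\dots,\rho\}$, such that for all $a,b$,*

$$V_a\subset W_{\le\tau(a)},\qquad \operatorname{range}h_{ba}\subset W_{>\tau(a)}. \tag{2.6}$$

*Proof.* See Appendix B. ∎

Here $W_{\le r}$ and $W_{>r}$ are the corresponding sums of the *layers* $W_r$, some of which may be zero. The projections $\Pi_r,\Pi_{\le r},\Pi_{>r}$ onto these spaces commute with every $P_c$. By (2.6), $h_{ba}\neq0$ implies $\tau(b)>\tau(a)$.

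## 3. Main Results

**Theorem 3.1.** *For an information structure with perfect recall, the following are equivalent.*

1. *Conditions 1–3 hold.*
2. *For every actuation and almost every $\theta\in\Theta_+$, there is exactly one Nash equilibrium outcome in pure Borel strategies.*
3. *For every actuation, the costs with at most one affine equilibrium outcome are dense in $\Theta_+$.*

*Proof.* Theorem 3.2 below shows that the first statement implies the second. The second implies the third. Theorems 3.3 and 3.4 show that the third fails if the first does. ∎

### 3.1. Computation of the Equilibrium

Assume Conditions 1–3, fix layers as in Lemma 2.2, and put $\mathcal A_r=\{a:\tau(a)\ge r\}$. For a matrix $L$ with block rows $L_b=L_bP_b$, define

$$Q_b=\sum_aH_{ba}L_a,\qquad K_b(L)=L_b(I+Q_b)^{-1}. \tag{3.1}$$

By (2.6), $Q_b$ maps $W_r$ into $V_b\cap W_{>r}$, so it is nilpotent. By Condition 2, $Q_b=Q_bP_b$. Induction on the nodes shows that the profile $u_b=K_b(L)z_b$ has signals $z_b=(I+Q_b)P_b\xi$ and outcome $L\xi$.

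For this profile, $G=(I-[K_bH_{ba}]_{b,a})^{-1}$. The blocks of $g_a$ are sums of products of matrices $K_bH_{bc}$ with $\tau(c)\ge\tau(a)$. Since $K_b(L)\Pi_{>r}$ depends only on $L\Pi_{>r}$,

$$g_a\text{ is a polynomial function of }L\Pi_{>\tau(a)}\text{ alone.} \tag{3.2}$$

This permits a backward induction over the layers.

**Algorithm 1.** For $r=\rho,\rho-1,\dots,1$:

1. Compute $g_a$ for $a\in\mathcal A_r$ from the known matrix $L\Pi_{>r}$.
2. Solve the square linear system
$$g_a^\top\Big(R^{o(a)}\sum_{b\in\mathcal A_r}E_bX_b+S^{o(a)}\Pi_r\Big)P_a=0,\qquad a\in\mathcal A_r, \tag{3.3}$$
for matrices $X_b=X_bP_b\Pi_r$.
3. Set $L\Pi_r=\sum_{b\in\mathcal A_r}E_bX_b$.

Return the control laws $u_b=K_b(L)z_b$.

**Theorem 3.2.** *Assume Conditions 1–3 and fix any actuation. Let $\Theta'\subset\Theta$ be a linear subspace containing $\theta_0$. For almost every $\theta\in\Theta'\cap\Theta_+$, the systems (3.3) are nonsingular and Algorithm 1 returns a Nash equilibrium. Its gains are rational functions of $\theta$. Every Nash equilibrium in pure Borel strategies has the same control laws almost everywhere.*

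*Proof.* See Appendix C. ∎

The freedom in $\Theta'$ lets us apply the theorem to restricted families, such as stagewise additive costs.

### 3.2. Structures not Satisfying the Conditions

**Theorem 3.3.** *If Condition 1 fails, then for some actuation there is an open subset of $\Theta_+$ on which the game has a continuum of affine equilibrium outcomes.*

*Proof.* See Appendix D. ∎

Under Condition 1, call a linear profile *regular* if each $z_b$ has nonsingular covariance on $V_b$.

The *$k$-fold game* is obtained by replacing $C_b,D_{ba},B_a$ with their Kronecker products with $I_k$. It has the same nodes and owners. Its costs are arbitrary strictly convex quadratics, and so may couple the $k$ copies.

An analytic function of $\theta$ is *expressible by radicals* if it lies in a field obtained from $\mathbb C(\theta)$ by successively adjoining finitely many radicals.

**Theorem 3.4.** *Suppose that Condition 1 holds and that Condition 2 or Condition 3 fails. Take any actuation with every $B_a$ surjective. If Condition 2 holds, assume also that every $m_a\ge Nd+1$. Then the following hold for the $k$-fold game, for every $k\ge1$.*

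1. *On an open set of strictly convex costs there are at least $2^k$ regular linear equilibria with distinct outcomes.*
2. *There is no open set of costs on which a regular linear equilibrium has gains rational in the cost coefficients.*
3. *If $k\ge5$, there is no open set of costs on which a regular linear equilibrium has gains expressible by radicals.*

*Proof.* See Appendix E. ∎

## 4. Games in State-Space Form

In this section the nodes are the pairs $(i,t)$, ordered by time. The initial states and noises are independent zero-mean Gaussian vectors, and $B_a=I$.

### 4.1. Delayed Sharing

Consider the plant

$$X_{t+1}=A_tX_t+\sum_jF^j_t\tilde U^j_t+w^0_t,\qquad Y^i_t=\Gamma^i_tX_t+w^i_t,$$

with nonsingular measurement noise covariances. Each realized action is either $\tilde U^j_t=U^j_t$ or a *trembling* action $\tilde U^j_t=U^j_t+\sigma\zeta^j_t$. Here $\sigma>0$, and the $\zeta^j_t$ are independent standard Gaussian noises.

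At time $t$, controller $i$ knows a list of measurements from times $s\le t$ and of trembling actions from times $s<t$. The list contains $Y^i_t$ and grows with $t$. Each listed variable contains a fresh nonsingular noise. Hence Condition 1 holds and every linear profile is regular.

**Corollary 4.1.** *Suppose that $\Gamma^i_{t+1}F^j_t\ne0$ for all $i\neq j$ and all consecutive decision times. Then Conditions 1–3 hold if and only if every variable on some list at time $t$ is on every list at time $t+1$. Otherwise Condition 2 fails, and Theorem 3.4 applies with the given action spaces.*

*Proof.* The noise parts of the listed variables are linearly independent. Thus $V_a\subset V_b$ exactly when the list at $a$ is contained in the list at $b$. Since $D_{(i,t+1),(j,t)}\neq0$ for $i\ne j$, Condition 2 is equivalent to the stated sharing property.

Assume that property, and put $\mathcal F_t=\sum_iV_{(i,t)}$ and $\mathcal F_0=\{0\}$. Then $\mathcal F_{t-1}\subset V_{(i,t)}\subset\mathcal F_t$, so each $\mathcal F_t$ is invariant under every $P_c$.

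Let $a$ act at time $t$ and $b$ at a later time. The variables that span $\mathcal F_t$ are on the list at $b$ and are unaffected by $u_a$. Therefore $C_bh_{ba}=D_{ba}$ gives $\operatorname{range}h_{ba}\perp\mathcal F_t$. Lemma 2.2 applies with $\tau(i,t)=t$, the layers $\mathcal F_t\ominus\mathcal F_{t-1}$, and a last layer for the unobserved noise. ∎

For a fully coupled plant, one-step delayed sharing is thus necessary as well as sufficient.

### 4.2. Selection by Trembles

The paper [1] closes by asking for a refinement among the Nash equilibria that extra information creates. For one-step delayed sharing, trembles provide one, in the spirit of [5].

**Corollary 4.2.** *Let two controllers share all measurements and realized actions with a delay of one step, and let every action tremble. Fix $\sigma>0$. Consider stagewise costs that are positive definite quadratic forms in $(X_t,U^1_t,U^2_t)$ and in the terminal state. For almost every choice of weights satisfying Assumption 4 of [1], the pure Nash equilibrium is unique up to null sets. It is the common information based Markov perfect equilibrium of the game without trembles, applied to the realized actions.*

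*Proof.* Assumption 4 of [1] is a spectral condition under which the backward recursion of that paper yields affine control laws and quadratic value functions.

With trembles, the common belief is given by the same Kalman filter, driven by the realized actions. In each one-stage game, the independent zero-mean trembles add only a constant to the quadratic cost-to-go. By backward induction, the same control laws form a Nash equilibrium.

The weights map linearly onto a subspace $\Theta'$ containing $\theta_0$. Uniqueness follows from Theorem 3.2 and the sufficiency part of Corollary 4.1, which does not use the coupling assumption. ∎

### 4.3. Networks with Delays

Let subsystem $i$ evolve as

$$X^i_1=w^i_1,\qquad X^i_{t+1}=\sum_j\big(A^{ij}_tX^j_t+F^{ij}_tU^j_t\big)+w^i_{t+1},$$

with nonsingular noise covariances. Controller $i$ knows $X^j_s$ at time $t$ exactly when $s+\Delta_{ij}\le t$. The delays $\Delta_{ij}\in\{0,1,\dots,\infty\}$ satisfy $\Delta_{ii}=0$ and the triangle inequality.

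**Corollary 4.3.** *If $A^{ij}_t$ and $F^{ij}_t$ vanish whenever $\Delta_{ij}>1$, then Conditions 1–3 hold.*

*Proof.* A controller that knows $X^j_s$ also knows every state entering its update. Its information is therefore equivalent to the variables $w^j_s+\sum_lF^{jl}_{s-1}U^l_{s-1}$ with $s+\Delta_{ij}\le t$. This gives Condition 1, and $V_{(i,t)}$ is spanned by the corresponding noises.

If $U^l_{s-1}$ appears in one of these variables, then $s-1+\Delta_{il}\le t$. The triangle inequality gives $V_{(l,s-1)}\subset V_{(i,t)}$, which is Condition 2. Finally, apply Lemma 2.2 with $\tau(i,t)=t$ and with $W_s$ spanned by the noises of time $s$. ∎

Algorithm 1 therefore solves the nonzero-sum counterpart of [8] for almost every strictly convex stagewise cost. The common information may be empty at all times.

## 5. A Nested Game with Multiple Nash Equilibria

Let $\xi=(\xi_1,\xi_2)$, and let three controllers each choose one scalar.

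| Controller | Observes | Chooses | Cost |
|---|---|---|---|
| 1 | $\xi_1$ | $x$ | $(x-c\xi_1)^2+(v'-2\xi_1)^2$ |
| 2 | $\xi_1+\xi_2$ | $v$ | $(v-x)^2$ |
| 3 | $\xi_1$ and $y=\xi_2+x$ | $v'$ | $(v'-v)^2$ |

The structure is partially nested and satisfies Conditions 1 and 2. Controller 3 already knows everything that Controller 1 knows, so there is nothing to signal. However, $h_{31}=(0,1)^\top$ and $P_1P_2h_{31}=(1/2,0)^\top$. The forecast graph has the loop $1\to1$.

If $x=\kappa\xi_1$, the best responses are

$$v=\tfrac\kappa2(\xi_1+\xi_2),\qquad v'=\tfrac\kappa2\big(y+(1-\kappa)\xi_1\big).$$

The first-order condition of Controller 1 is $\kappa-c+\frac\kappa2(\frac\kappa2-2)=0$, that is,

$$\kappa^2=4c.$$

There are two linear equilibria for $c>0$ and none for $c<0$. The two roots are simple, so they survive the addition of a small multiple of $|u|^2$ to each cost.

Controller 3 mistakes a deviation for a change in $\xi_2$ and expects Controller 2 to react to that change. The size of the expected reaction depends on Controller 1's own gain, which closes the loop.

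## 6. Discussion

The classification concerns information structures, with the costs ranging over all strictly convex quadratics. Such costs can be written in state-space form by adding unobserved states. If the costs are confined to a smaller family, such as stagewise costs in a prescribed state, the conditions remain sufficient but need not be necessary. The framework of [1] also allows private information to be forgotten, and such structures lie outside our model.

The phrase "almost every" cannot be removed. Already in a static game, the linear equilibrium equations are singular for some strictly convex costs.

Parts 2 and 3 of Theorem 3.4 concern exact formulas. They do not exclude efficient numerical methods.

## 7. Conclusion and Future Work

For LQG games with perfect recall and pure strategies, generic uniqueness over all actuations and strictly convex costs is equivalent to noisy monitoring, nestedness and acyclicity of the forecast graph. Under these conditions, a backward induction over layers of the noise takes the place of the induction over common information.

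It remains open to classify structures for a fixed small action dimension or a fixed family of stagewise costs, and to treat randomized strategies.

## Appendix A. Proof of Lemma 2.1

Add $\varepsilon\phi(y_a)$ to the control law at $a$, with $\phi$ bounded and Borel. The outcome changes by $\varepsilon g_a\phi(y_a)$. Differentiating the cost at $\varepsilon=0$ proves that (2.3) is necessary.

Conversely, let controller $i$ deviate to any Borel strategy with finite cost, producing $\tilde u$ and $\tilde y$. Put $\delta_a=\tilde u_a-\gamma_a(\tilde y_a)$, where $\gamma$ is the affine profile. Then $\delta_a=0$ unless $o(a)=i$. Also $\tilde u=u+G\delta$, so $\delta\in L^2$.

We claim that $\delta_a$ is a function of the undisturbed observation $y_a$. It is a function of $\tilde y_a$, and $\tilde y_a-y_a$ is linear in the $\delta_c$ with $c<a$ and $o(c)=i$. By induction and perfect recall, these are functions of $y_a$. This proves the claim.

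By (2.3), the linear term in the change of cost vanishes. The change is therefore $\mathbb E[(G\delta)^\top R^iG\delta]\ge0$. ∎

## Appendix B. Proof of Lemma 2.2

Given the layers, invariance yields $\mathcal M_a\subset W_{>\tau(a)}$. An arrow $a\to c$ then forces $\tau(c)>\tau(a)$, so there is no cycle.

Conversely, choose a bijection $\tau$ from the nodes to $\{1,\dots,n\}$ that increases along arrows. Let $\mathcal F_r$ be the smallest subspace that is invariant under all the projections and contains every $V_c$ with $\tau(c)\le r$. Put $\mathcal F_0=\{0\}$, $\mathcal F_{n+1}=\mathbb R^d$ and $W_r=\mathcal F_r\ominus\mathcal F_{r-1}$.

The projections are symmetric, so each $W_r$ and each $\mathcal M_a^\perp$ is invariant. If $\tau(c)\le\tau(a)$, there is no arrow $a\to c$, and hence $V_c\subset\mathcal M_a^\perp$. Thus $\mathcal F_{\tau(a)}\subset\mathcal M_a^\perp$, which gives (2.6). ∎

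## Appendix C. Proof of Theorem 3.2

We use two standard facts about Gaussian spaces [20].

- If orthogonal projections $P,P'$ commute, then $\mathbb E[\cdot\mid P\xi]$ and $\mathbb E[\cdot\mid P'\xi]$ commute, with product $\mathbb E[\cdot\mid PP'\xi]$.
- The space $L^2(\xi)$ is the orthogonal sum of the finite-dimensional spaces spanned by the Hermite polynomials of each total degree. Each of these spaces is invariant under every $\mathbb E[\cdot\mid P\xi]$.

*Step 1: Static reduction.* Call a Borel map $U=(U_a)$ on $\mathbb R^d$ *adapted* if $U_a=U_a\circ P_a$ for all $a$. For such a map define

$$\Psi_b(x)=x+\sum_aH_{ba}U_a(x),\qquad x\in V_b=\bigoplus_r(V_b\cap W_r).$$

By (2.6), $\Pi_r(\Psi_b(x)-x)$ depends only on $\Pi_{<r}x$. Hence $\Psi_b$ is a bijection of $V_b$ with Borel inverse, and it preserves Lebesgue measure by Fubini's theorem.

By Condition 2 and induction on the nodes, the outcome of any profile is $U(\xi)$ for an adapted $U$, and

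$$z_b=\Psi_b(P_b\xi),\qquad \gamma_b=U_b\circ\Psi_b^{-1}.$$

Conversely, the second formula implements any adapted $U$.

Thus, under every profile, $z_b$ generates the same $\sigma$-field as $P_b\xi$ and has a positive density on $V_b$. Profiles with almost surely equal outcomes therefore agree almost everywhere. Moreover, changing control laws on null sets affects no outcome, even after a deviation, and so preserves the equilibrium property.

*Step 2: The exceptional set.* Consider tuples $e=(e_b)_{b\in\mathcal A_r}$, where $e_b$ is a square-integrable $\mathbb R^{m_b}$-valued function of $P_b\xi$. With the responses $g_a$ of Algorithm 1, define

$$(\mathcal T_re)_a=\sum_{b\in\mathcal A_r}g_a^\top R^{o(a)}E_b\,\mathbb E[e_b\mid P_a\xi],\qquad a\in\mathcal A_r.$$

This bounded operator is the direct sum of finite matrices $\mathcal T_{r,\nu}$, one for each Hermite degree $\nu\ge0$. The coefficient map of (3.3) is its restriction to the invariant subspace of linear functions of $\Pi_r\xi$.

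At $\theta_0$, descending induction gives $g_a=E_a$, $\mathcal T_r=I$ and $L\Pi_r=0$. By Cramer's rule, $L$ is a rational function of $\theta$ defined at $\theta_0$. Each $\det\mathcal T_{r,\nu}$ is then rational and equals $1$ at $\theta_0$.

There are countably many of these determinants. For almost every $\theta\in\Theta'$, all of them are defined and nonzero. Fix such a $\theta$ in $\Theta_+$. The algorithm is then well defined, and every $\mathcal T_r$ is injective.

*Step 3: Existence.* Summing (3.3) over $r\le\tau(a)$ gives $g_a^\top(R^{o(a)}L+S^{o(a)})P_a=0$. By (3.2), $g_a$ is the response under the returned profile. Step 1 and Lemma 2.1 show that this profile is an equilibrium.

*Step 4: Uniqueness.* Let $\gamma$ be any equilibrium, with outcome $U$. We prove by descending induction on $r$ that

$$U(\xi)=L\Pi_{>r}\xi+f(\Pi_{\le r}\xi)\quad\text{almost surely, for some Borel }f. \tag{C.1}$$

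This is trivial for $r=\rho$. Assume it for some $r\ge1$.

The variable $f_b(\Pi_{\le r}\xi)$ is almost surely a function of $P_b\xi$ as well, and hence of $P_b\Pi_{\le r}\xi$. By Step 1, we may modify $\gamma$ on null sets so that (C.1) holds everywhere.

For $w\in V_b\cap W_{>r}$ we then have $\Psi_b(x+w)=\Psi_b(x)+(I+Q_b)w$. Since $I+Q_b$ maps $V_b\cap W_{>r}$ onto itself,

$$\gamma_b(z+w)=\gamma_b(z)+K_b(L)w\qquad(z\in V_b,\ w\in V_b\cap W_{>r}). \tag{C.2}$$

A change of action at a node $c\in\mathcal A_r$ affects only the signals of nodes $b\in\mathcal A_r$, and shifts them within $V_b\cap W_{>r}$. By (C.2), a deviation $\delta$ at $a\in\mathcal A_r$ therefore changes the action vector by exactly $g_a\delta$. This holds even though $\gamma$ may be nonlinear in the lower layers. As in Appendix A,

$$\mathbb E\big[g_a^\top(R^{o(a)}U+S^{o(a)}\xi)\mid P_a\xi\big]=0,\qquad a\in\mathcal A_r. \tag{C.3}$$

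The operator $\mathcal D_r=\mathbb E[\cdot\mid\Pi_{\le r}\xi]-\mathbb E[\cdot\mid\Pi_{<r}\xi]$ commutes with every $\mathbb E[\cdot\mid P_b\xi]$. Put $e=\mathcal D_rU$. Then $e_b$ is a function of $P_b\xi$, and it vanishes for $b\notin\mathcal A_r$. Applying $\mathcal D_r$ to (C.3) gives

$$(\mathcal T_re)_a=-g_a^\top S^{o(a)}\Pi_rP_a\xi.$$

By (3.3), $L\Pi_r\xi$ solves the same equation. Injectivity gives $e=L\Pi_r\xi$, which proves (C.1) for $r-1$.

At the end of the induction, $U=L\xi+\bar u$ for a constant $\bar u$. Taking expectations in (C.3) with $r=1$ gives $\mathcal T_1\bar u=0$, so $\bar u=0$. Step 1 now identifies the control laws almost everywhere. ∎

## Appendix D. Proof of Theorem 3.3

There are nodes $a,b$ and vectors $w,e$ with $w^\top C_b=0$ and $w^\top D_{ba}e=1$. By (2.2), $i=o(a)$ differs from $o(b)$.

Give node $a$ a scalar action $x$ with $B_a=e$, and put $B_c=0$ for $c\ne a$. Let $u_b=(v_0,\dots,v_d)$, and let all other actions be scalar. Then $w^\top y_b=x$.

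Let $\theta^*\in\Theta_+$ assign to controller $i$ the cost

$$|u|^2+xv_0+2\sum_{s=1}^dv_s\xi_s,$$

and to every other controller the cost $|u|^2$. Put $L_a=0$ and $\bar u_a=1$. For $c\neq a$, consider the following linear equations in $L_c=L_cP_c$ and $\bar u_c$:

$$E_c^\top(R^{o(c)}L+S^{o(c)})P_c=0,\qquad E_c^\top R^{o(c)}\bar u=0.$$

At $\theta^*$ they read $L_c=0$ and $\bar u_c=0$. They therefore have a continuous solution for $\theta$ near $\theta^*$.

For $x_0\in\mathbb R$ and $\lambda\in\mathbb R^{d+1}$, let node $a$ play $x=x_0$, and let each $c\ne a$ play

$$u_c=L_cC_c^+(y_c-D_{ca}ex_0)+\bar u_cx_0+\mathbf 1_{\{c=b\}}\,\lambda\,(w^\top y_b-x_0).$$

The outcome is $L\xi+\bar ux_0$. For $c\neq a$ we have $g_c=E_c$, so (2.3) holds at $c$.

At node $a$ we have $g_a=g^0+E_b\lambda$, with $g^0$ independent of $\lambda$. Condition (2.3) holds there if

$$(g^0+E_b\lambda)^\top\big[R^i\bar u,\ R^iL+S^i\big]=0.$$

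At $\theta^*$, the matrix $E_b^\top[R^i\bar u,\ R^iL+S^i]$ equals $\operatorname{diag}(\tfrac12,I_d)$. The equation can thus be solved for $\lambda$ throughout a neighborhood of $\theta^*$. By Lemma 2.1, every $x_0$ then gives an equilibrium. ∎

## Appendix E. Proof of Theorem 3.4

For a linear profile $K=(K_b:V_b\to\mathbb R^{m_b})$, write $u=L\xi$ and $z_b=Z_b\xi$, with $Z_b:\mathbb R^d\to V_b$. By Lemma 2.1, the linear equilibria for $\theta\in\Theta_+$ are the real zeros of

$$\Phi_a(K,\theta)=g_a^\top(R^{o(a)}L+S^{o(a)})Z_a^\top,\qquad a=1,\dots,n.$$

This is a square system, polynomial in $K$ and linear in $\theta$. Call a zero *simple* if $K$ is regular and $\partial\Phi/\partial K$ is invertible. By the implicit function theorem, simple zeros persist under small changes of $\theta$ and of the matrices $B_a$.

Distinct regular profiles have distinct outcomes, because $L$ determines $Z_b$ and $L_b=K_bZ_b$.

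Steps 1–4 construct two simple zeros for $k=1$. Steps 5–7 deduce the theorem.

*Step 1: An auxiliary game.* Take nodes $a_1,\dots,a_p$ with distinct owners and with $D_{a_ja_l}=0$ for all $j,l$. Give $a_j$ a scalar action coordinate $x_j$, and let $B_{a_j}u_{a_j}=e_jx_j$ for a chosen vector $e_j$. Put $B_c=0$ at all other nodes.

Every remaining action coordinate is called an *estimator*. The estimators are listed in some order. Each estimator $v$ has a *target* $t(v)$, which is a linear function of $\xi$, of the $x_j$, and of earlier-listed estimators of other controllers. Estimators with target zero may be added at any node.

For each $j$, single out an estimator $v^j$ at a node $b_j$ with $o(b_j)\neq o(a_j)$. The owner of $a_j$ pays

$$x_j^2+\mu_j(v^j)^2-2(q_j\cdot\xi)v^j,\qquad \mu_j\ge0,\quad q_j\in V_{a_j}.$$

In addition, every controller pays $\varepsilon(v-t(v))^2$ for each of its own estimators $v$.

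Under a linear profile, $x_j=\kappa_j\cdot\xi$ with $\kappa_j\in V_{a_j}$. The signals depend on the gains only through $\kappa=(\kappa_j)$.

An estimator affects no signal and occurs in only one term of its owner's cost. For an estimator $v$ at node $c$, the corresponding row of $\Phi=0$, divided by $\varepsilon$, is therefore

$$\mathbb E\big[(v-t(v))z_c^\top\big]=0.$$

For regular $\kappa$, these equations form a nonsingular block triangular linear system in the estimator gains. Its solution is $v=\mathbb E[t(v)\mid z_c]$.

Write the resulting value of $v^j$ as $\ell_j(\kappa)\cdot\xi$. Let $\beta_j(\kappa)$ be the gain of $v^j$ applied to $h_j:=h_{b_ja_j}e_j$. This is the response of $v^j$ to $x_j$. At $\varepsilon=0$, the remaining rows of $\Phi=0$ become

$$\kappa_j=\beta_j(\kappa)\big(q_j-\mu_jP_{a_j}\ell_j(\kappa)\big),\qquad j=1,\dots,p. \tag{E.1}$$

Suppose that (E.1) has two regular solutions with invertible Jacobian. By the Schur complement formula, so does the full divided system at $\varepsilon=0$. That system is polynomial in $\varepsilon$, so both solutions persist for small $\varepsilon>0$, where they are simple zeros of $\Phi$. All $R^i$ are positive semidefinite, so a further small perturbation gives two simple zeros at a point of $\Theta_+$.

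*Step 2: Condition 2 fails.* Choose $a,b,e$ with $h=h_{ba}e\neq0$, and $\omega\in V_a$ with $\omega'=(I-P_b)\omega\ne0$. Take $p=1$, $a_1=a$, $b_1=b$, $\mu_1=0$ and $q_1=\lambda\omega$. Let $v^1$ have target $\omega'\cdot\xi$.

For $\kappa=t\omega$ we have $z_b=P_b\xi+th(\omega\cdot\xi)$. The components of $z_b$ orthogonal to $h$ are independent of $\omega'\cdot\xi$. Put $\hat h=h/|h|$. After regression on those components, the residual of $\hat h\cdot z_b$ is

$$(1+t\,\omega\cdot h)\,\hat h\cdot\xi+t|h|\,\omega'\cdot\xi.$$

Regressing $\omega'\cdot\xi$ on this residual gives

$$\beta_1(t\omega)=\frac t{\pi(t)},\qquad \pi(t)=t^2+\frac{(1+t\,\omega\cdot h)^2}{|h|^2|\omega'|^2}>0.$$

The covariance determinants of the signals are polynomials in $t$ that equal $1$ at $t=0$. Thus $t\omega$ is regular for all but finitely many $t$. Choose a regular $t_*\ne0$ with $\pi(t_*)\neq\pi(0)$ and $\pi'(t_*)\ne0$, and put $\lambda=\pi(t_*)$.

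Both $0$ and $t_*\omega$ solve (E.1). The Jacobian $I-\lambda\omega\nabla\beta_1^\top$ has determinant $1-\lambda/\pi(0)$ at the first and $t_*\pi'(t_*)/\pi(t_*)$ at the second. Both are nonzero. This construction needs only one coordinate per node.

*Step 3: Condition 2 holds and Condition 3 fails.* Take a shortest cycle $a_1\to\dots\to a_p\to a_1$, with indices modulo $p$.

No two distinct nodes $a,a'$ of this cycle satisfy $V_a\subset V_{a'}$. Otherwise the predecessor of $a$ would also point to $a'$, giving a shorter cycle. By (2.4) and Condition 2, the nodes of the cycle have distinct owners and do not observe each other's actions, as Step 1 requires.

For each $j$, choose a shortest sequence $c_1,\dots,c_s=b_j$ and a vector $e_j$ such that

$$f_{j+1}:=P_{a_{j+1}}P_{c_1}\cdots P_{c_s}h_j\neq0,\qquad h_j=h_{b_ja_j}e_j.$$

Then $s\le d$, and $o(b_j)\ne o(a_j)$ by (2.2). Consecutive nodes among $c_1,\dots,c_s$ have different owners, since otherwise (2.4) would allow us to delete one of them.

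Place a new estimator at each of $c_1,\dots,c_s$. The first has target $x_{j+1}$, each later one has its predecessor as target, and the last is $v^j$. For $j=1$, add $\lambda x_1$ to the target of $v^1$. Since $p\le N$, no node has more than $Nd+1$ coordinates.

By Condition 2, $z_c=T_c(\kappa)P_c\xi$, where $T_c(\kappa)=I+\sum_lh_{ca_l}e_l\kappa_l^\top$. For small $\kappa$ these matrices are invertible. Then $\kappa$ is regular, and conditioning on $z_c$ is conditioning on $P_c\xi$. Using the sequence attached to $j$ and the inclusion $V_{a_1}\subset V_{b_1}$, we obtain

$$\ell_j(\kappa)=P_{c_s}\cdots P_{c_1}\kappa_{j+1}+\mathbf 1_{\{j=1\}}\lambda\kappa_1,\qquad \beta_j(\kappa)=\ell_j(\kappa)^\top T_{b_j}(\kappa)^{-1}h_j.$$

For $j\ge2$, put $\mu_j=0$ and $q_j=f_j/|f_j|^2$. Put $\mu_1=\mu$, substitute $\kappa=\eta/\mu$ in (E.1), and multiply by $\mu$. The resulting system is smooth in $(\eta,1/\mu)$ near $1/\mu=0$. At $1/\mu=0$ it reads

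$$\eta_j=(f_{j+1}\cdot\eta_{j+1})q_j\quad(j\ge2),\qquad \eta_1=(\ell_1(\eta)\cdot h_1)\big(q_1-P_{a_1}\ell_1(\eta)\big).$$

The equations for $j\ge2$ are linear and triangular, and they give $\eta_j=(f_1\cdot\eta_1)q_j$. Eliminating these variables leaves

$$\eta_1=(\varphi\cdot\eta_1)(q_1-A\eta_1), \tag{E.2}$$

where $\varphi=f_1+\lambda P_{a_1}h_1$ and $A=A_0+\lambda I$. The linear map $A_0$ on $V_{a_1}$ depends on neither $\lambda$ nor $q_1$.

The polynomial $\varphi\cdot A\varphi$ in $\lambda$ has leading term $|P_{a_1}h_1|^2\lambda^3$ if $P_{a_1}h_1\ne0$, and $|f_1|^2\lambda$ otherwise. Fix $\lambda$ for which it is nonzero. Put

$$\psi=\varphi/|\varphi|^2,\qquad q_1=\psi+tA\psi.$$

Then $0$ and $t\psi$ both solve (E.2). At $0$ the Jacobian is $I-q_1\varphi^\top$, with determinant $-t\,\varphi\cdot A\psi$. At $t\psi$ it is $I-\psi\varphi^\top+tA$, with determinant $t\,\varphi\cdot A\psi+O(t^2)$. Both determinants are nonzero for small $t\ne0$.

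The two solutions persist for large $\mu$. The corresponding gains $\kappa$ are small, hence regular, and Step 1 applies.

*Step 4: The given actuation.* Add estimators with target zero until the action dimensions equal the given $m_a$. Perturb the auxiliary matrices $B_a$ to surjective ones, keeping both simple zeros.

Two surjective matrices of the same size differ by an invertible change of action coordinates. Such a change preserves $\Theta_+$ and simple zeros. The given actuation therefore has two real simple zeros at some $\theta^*\in\Theta_+$.

*Step 5: The equilibrium variety.* Allow complex $K$ and $\theta$. Regularity now means that every $Z_bZ_b^\top$ is invertible. Let

$$\mathcal E=\{(K,\theta):K\text{ regular},\ \Phi(K,\theta)=0\}.$$

For regular $K$, the linear map $\theta\mapsto\Phi(K,\theta)$ is onto. Indeed, $G$ is invertible, so the matrices $g_a^\top S^{o(a)}$ can be prescribed independently, and each $Z_a$ has full row rank.

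Thus $\mathcal E$ is a vector bundle over a nonempty Zariski-open set of gains. It is smooth and irreducible, of dimension $\dim\Theta$. At $(0,\theta_0)$ the Jacobian $\partial\Phi/\partial K$ is the identity, so the projection $\mathcal E\to\Theta_{\mathbb C}$ is dominant.

We use the following standard result [21]. A dominant morphism between irreducible complex varieties of equal dimension is a finite covering over a dense Zariski-open set $\Omega$. Its degree equals the degree of the extension of function fields. Its monodromy group equals the Galois group of the normal closure of that extension.

Suppose that $K(\theta)$ is an analytic family of regular linear equilibria on an open set of real costs. The graph of its local complex extension is open in $\mathcal E$, and hence Zariski dense. Its entries therefore generate a field isomorphic to $\mathbb C(\mathcal E)$ over $\mathbb C(\theta)$. Consequently:

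- if the entries are rational, the covering has degree one;
- if they are expressible by radicals, the monodromy group is solvable.

This step applies equally to the $k$-fold game.

*Step 6: Products of equilibria.* Choose a small complex ball $\mathcal O$ about $\theta^*$ whose real points lie in $\Theta_+$. On it there are two everywhere distinct holomorphic branches $K^0,K^1$ of simple zeros, real at real points.

For $\theta_1,\dots,\theta_k\in\mathcal O$ and $\sigma\in\{0,1\}^k$, the profile

$$\operatorname{diag}\big(K^{\sigma_1}(\theta_1),\dots,K^{\sigma_k}(\theta_k)\big) \tag{E.3}$$

is a regular zero for the $k$-fold game with cost $\operatorname{diag}(\theta_1,\dots,\theta_k)$. We must check that it is simple, including in the directions that couple different copies.

At a block diagonal point, the derivative of $\Phi$ is a sum of terms $M\,\delta K\,M'$ and $M\,\delta K^\top M'$, with $M,M'$ block diagonal in the copy index. It acts on each diagonal block of $\delta K$ by the Jacobian of that copy. It also preserves each pair of off-diagonal blocks $(j,l),(l,j)$.

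The determinant on such a pair is a polynomial $\chi$ in the gains and costs of copies $j$ and $l$. It equals $1$ when both copies are at $(0,\theta_0)$. Since $\mathcal E\times\mathcal E$ is irreducible, $\chi$ does not vanish identically on any open subset of it. The graphs of $K^0$ and $K^1$ are open in $\mathcal E$.

Hence all $2^k$ zeros (E.3) are simple outside the zero set of a nonzero holomorphic function on $\mathcal O^k$. The set $\mathcal O_*$ on which they are all simple is connected, is invariant under permutations, and contains a real point. The implicit function theorem at that point proves part 1.

The covering for the $k$-fold game thus has degree at least $2^k$. Step 5 proves part 2.

*Step 7: Monodromy.* The group $SO(k)$ acts on the copy index of the noises, signals and actions. This action leaves the information structure and actuation unchanged. It conjugates gains and costs, and it carries simple zeros to simple zeros.

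Fix a point $(\theta_1,\dots,\theta_k)\in\mathcal O_*$ and two indices $j\ne l$. Form a loop in the space of complex $k$-fold costs in two parts.

1. Move within $\mathcal O_*$ to the point with $\theta_j$ and $\theta_l$ exchanged. The zeros (E.3) continue with unchanged labels $\sigma$.
2. Rotate continuously through a right angle in the $(j,l)$ plane. This exchanges the diagonal blocks $j$ and $l$ of both the cost and the gains.

The cost returns to its starting value, and the $2^k$ zeros stay simple throughout. The loop acts on them by exchanging $\sigma_j$ and $\sigma_l$.

The complement of $\Omega$ has real codimension at least two. These finitely many loops can therefore be moved slightly into $\Omega$, with a common base point, without changing their action on the continued zeros.

The monodromy group thus has a subgroup that maps onto the symmetric group $S_k$. For $k\ge5$ it is not solvable, and Step 5 proves part 3. ∎

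## References

[1] A. Gupta, A. Nayyar, C. Langbort and T. Başar, "Common information based Markov perfect equilibria for linear-Gaussian games with asymmetric information," arXiv:1401.4786, 2014.

[2] A. Nayyar, A. Gupta, C. Langbort and T. Başar, "Common information based Markov perfect equilibria for stochastic games with asymmetric information: Finite games," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[3] T. Başar, "Equilibrium solutions in two-person quadratic decision problems with static information structures," *IEEE Trans. Automat. Control*, vol. 20, 1975.

[4] T. Başar, "Decentralized multicriteria optimization of linear stochastic systems," *IEEE Trans. Automat. Control*, vol. 23, 1978.

[5] T. Başar, "On the uniqueness of the Nash solution in linear-quadratic differential games," *Int. J. Game Theory*, vol. 5, 1976.

[6] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automat. Control*, vol. 17, 1972.

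[7] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[8] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," arXiv:1306.0036, 2013.

[9] M. Colombino, R. S. Smith and T. H. Summers, "Mutually quadratically invariant information structures in two-team stochastic dynamic games," arXiv:1607.05426, 2016.

[10] S. Sanjari, T. Başar and S. Yüksel, "Isomorphism properties of optimality and equilibrium solutions under equivalent information structure transformations: Stochastic dynamic games and teams," *SIAM J. Control Optim.*, vol. 61, 2023.

[11] N. S. Lambert, G. Martini and M. Ostrovsky, "Quadratic games," NBER working paper, 2018.

[12] M. Miyashita and T. Ui, "On the Pettis integral approach to large population games," arXiv:2403.17605, 2024.

[13] D. Vasal and A. Anastasopoulos, "Signaling equilibria for dynamic LQG games with asymmetric information," arXiv:1606.04960, 2016.

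[14] N. Heydaribeni and A. Anastasopoulos, "Linear equilibria for dynamic LQG games with asymmetric information and dependent types," arXiv:1909.04834, 2019.

[15] Y. Guan, I. Shames and T. Summers, "Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information," arXiv:2603.18304, 2026.

[16] S. Babichenko, "Forecasting and manipulating the forecasts of others," arXiv:2603.12140, 2026.

[17] D. Samet, "Iterated expectations and common priors," *Games Econ. Behav.*, vol. 24, 1998.

[18] D. Koller and B. Milch, "Multi-agent influence diagrams for representing and solving games," *Games Econ. Behav.*, vol. 45, 2003.

[19] E. Kohlberg and J.-F. Mertens, "On the strategic stability of equilibria," *Econometrica*, vol. 54, 1986.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[21] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, 1979.
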